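\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\YY}{\mathbb{Y}}
\newcommand{\XX}{\mathbb{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\asf}{\mathsf{a}}
\newcommand{\bsf}{\mathsf{b}}
\newcommand{\usf}{\mathsf{u}}
\newcommand{\zsf}{\mathsf{z}}
\newcommand{\ud}{\mathsf{u}_{\mathrm d}}
\newcommand{\ou}{\bar{\mathsf u}}
\newcommand{\oz}{\bar{\mathsf z}}
\newcommand{\oq}{\bar{\mathsf q}}
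\newcommand{\ow}{\bar{\mathsf w}}
\newcommand{\diff}{\,\mathrm{d}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\newcommand{\step}[1]{\par\smallskip\noindent\framebox{\emph{Step #1}.}\ }
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\title{Sparse optimal control for fractional diffusion:\\
error estimates uniform in the cost parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study finite element methods for a sparse, box constrained optimal control problem governed by the spectral power $\calL^s$, $0<s<1$, of an elliptic operator on a convex polytope. The available error estimates require a fixed Tikhonov parameter $\sigma>0$. We consider quasi--uniform meshes, piecewise constant or lumped piecewise linear controls, and a desired state in $\HH^t(\Omega)$, $0\le t\le1$. We prove that the $L^2$ error of the state plus $\sqrt\sigma$ times that of the control is of order $h^{\min\{1,\max\{t,s+t/2\}\}}$, up to a logarithm if $t=2-2s<1$. The bound is uniform in $\sigma\ge0$ and in the sparsity parameter, and it needs no source condition or bang--bang assumption. For $t\le\min\{1,2-2s\}$, no linear spaces of comparable dimension give a better uniform order. In this range we also prove an estimate that is explicit in $\sigma$ and independent of the control bounds. For piecewise constant controls it requires $s\le1/2$ or $\sigma\ge h^2$, and it is sharp for $\sigma\le1$.
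\end{abstract}

\noindent\textbf{Key words.} sparse controls, fractional diffusion, vanishing regularization, heat semigroup, finite elements, parameter robust error estimates.

\smallskip
\noindent\textbf{AMS subject classifications.} 35R11, 49K20, 49M25, 65N15, 65N30.

\section{Introduction}
This paper deals with the accuracy of finite element methods for a sparse optimal control problem with fractional diffusion when the cost of the control is small or absent. Let $\Omega\subset\R^n$, $n\ge1$, be a bounded, open and convex polytope, let $s\in(0,1)$, and let $\ud\in L^2(\Omega)$. For parameters $\sigma,\nu\ge0$, the problem is to minimize
\begin{equation}\label{eq:J}
J(\usf,\zsf)=\frac12\|\usf-\ud\|_{L^2(\Omega)}^2+\frac\sigma2\|\zsf\|_{L^2(\Omega)}^2+\nu\|\zsf\|_{L^1(\Omega)}
\end{equation}
under the \emph{fractional state equation} and the \emph{control constraints}
\begin{equation}\label{eq:state}
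\calL^s\usf=\zsf\ \text{ in }\Omega,\qquad \asf\le\zsf\le\bsf\ \text{ a.e.\ in }\Omega .
\end{equation}
Here $\asf<0<\bsf$ are real numbers, and $\calL w=-\operatorname{div}(A\nabla w)+cw$ carries homogeneous Dirichlet conditions. The matrix $A$ is Lipschitz, symmetric and uniformly positive definite, and $0\le c\in L^\infty(\Omega)$.

There are two reasons to ask for error estimates that do not depend on the parameters.
\begin{itemize}
\item The $L^2$ cost is often only a regularization. One then wants to reduce $\sigma$ along with the mesh size $h$, or to drop it. An estimate for fixed $\sigma$ gives no information on such a computation.
\item The purely sparse problem has $\sigma=0$ and no bounds, and its controls are measures. To reach it, the estimates must also be independent of $\asf$ and $\bsf$.
\end{itemize}

The operator $\calL^s$ is nonlocal, but the extension of Caffarelli and Silvestre \cite{CS,ST} turns the state equation into a local problem on $\Omega\times(0,\infty)$. This problem was discretized with graded meshes in \cite{NOS}, and with $hp$ elements in the extended variable in \cite{BMN,MPSV}. We cover both choices.

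Problem \eqref{eq:J}--\eqref{eq:state} was first analyzed by Ot\'arola and Salgado \cite{OS}, after the case $\nu=0$ had been treated in \cite{AO}. They use piecewise constant controls and $N\approx h^{-(n+1)}$ unknowns. For fixed $\sigma,\nu>0$ and $\ud\in\HH^{1-s}(\Omega)$, they show that the optimal pair $(\ou,\oz)$ and its approximation $(\bar U,\bar Z)$ satisfy
\begin{equation}\label{eq:OS}
\|\oz-\bar Z\|_{L^2(\Omega)}+\|\ou-\bar U\|_{\HH^s(\Omega)}\le C|\log N|^{2s}N^{-1/(n+1)},
\end{equation}
where $C$ depends on $\sigma$. For $\nu=0$, Dohr, Kahle, Rogovs and Swierczynski \cite{DKRS} obtain order $h$ without the extra dimension. They also obtain order $h^{\min\{2,3/2+2s-\epsilon\}}$ for the variational discretization when $\ud\in\HH^{3/2}(\Omega)$. Adaptivity is studied in \cite{Ot}, the integral fractional Laplacian in \cite{BFOQ}, and Dirac controls at prescribed points in \cite{OS26}. All these works keep a fixed positive Tikhonov parameter.

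For local equations, sparse controls are analyzed in \cite{St,WW,CHW1,CHW2} and measure valued controls in \cite{CCK,PV}. Small or vanishing $\sigma$ is considered in \cite{DH,Wa,CM}, where the best rates rest on a condition on the level sets of the adjoint state. Robust estimates in terms of the regularity of $\ud$ are given in \cite{LLSY} for the Poisson equation without constraints or $L^1$ cost. We know of no estimate for \eqref{eq:J}--\eqref{eq:state} that is uniform in $\sigma$ or that covers $\sigma=0$.

Our contribution is to prove such estimates and to show that they are sharp. We measure the error by
\begin{equation}\label{eq:E}
\E=\|\ou-\bar U\|_{L^2(\Omega)}+\sigma^{1/4}\|\ou-\bar U\|_{\HH^s(\Omega)}+\sigma^{1/2}\|\oz-\bar Z\|_{L^2(\Omega)} .
\end{equation}
Let the mesh of $\Omega$ be simplicial and quasi--uniform, and let $\ud\in\HH^t(\Omega)$ with $0\le t\le1$. The controls are either piecewise constant or lumped piecewise linear. Theorem~\ref{thm:main} shows that
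\begin{equation}\label{eq:introB}
\E\le Ch^{\rho}\bigl(\bsf-\asf+\|\ud\|_{\HH^t(\Omega)}\bigr),\qquad \rho=\min\bigl\{1,\max\{t,s+t/2\}\bigr\},
\end{equation}
with an additional factor $|\log h|^{1/2}$ if $t=2-2s<1$. If $t\le2-2s$, it also shows that
\begin{equation}\label{eq:introA}
\E\le Ch^t\Bigl(\frac{h}{h+\sigma^{1/(4s)}}\Bigr)^{\min\{2s,1-t\}}\|\ud\|_{\HH^t(\Omega)};
\end{equation}
for piecewise constant controls this requires $s\le1/2$ or $\sigma\ge h^2$. In both estimates $C$ is independent of $\sigma$, $\nu$, $\asf$, $\bsf$ and $\ud$, and $O(h^{-n}|\log h|^2)$ unknowns suffice. Theorem~\ref{thm:lower} gives matching lower bounds for $t\le\min\{1,2-2s\}$.

In particular, if $\ud\in H_0^1(\Omega)$, the state converges in $L^2(\Omega)$ with order $h$ for every $s$, uniformly in $\sigma,\nu\ge0$. If in addition $s<1/2$, the lumped piecewise linear controls converge in $L^2(\Omega)$ with order $h^{1-2s}$, even for $\sigma=0$. For fixed $\sigma$, \eqref{eq:introA} yields the rate \eqref{eq:OS} under the weaker hypothesis $\ud\in\HH^{\max\{0,1-2s\}}(\Omega)$. We do not claim any order above $h$.

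The proof rests on the monotone relation between the control and the adjoint state. Because of it, a Dirichlet form of the heat semigroup, evaluated at these two functions, is an integral of nonnegative Fenchel--Young gaps. Spectral calculus bounds this integral in terms of $\ud$ alone. Harnack inequalities show that it dominates the duality gap of the discretized control cost. This replaces the $H^1$ bound for the control used in \cite{OS}, which degenerates as $\sigma\to0$.

The paper is organized as follows. Section~\ref{sec:pre} collects notation and known tools. Section~\ref{sec:ocp} contains the optimality conditions and the uniform regularity estimates. Section~\ref{sec:ext} treats the extended variable. The error estimates are proved in section~\ref{sec:approx} and the lower bounds in section~\ref{sec:lower}.

\section{Notation and preliminaries}\label{sec:pre}
We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and the norm of $L^2(\Omega)$. Points of $\Omega$ are denoted by $x,x',x''$, and $d(x)=\dist(x,\partial\Omega)$. Throughout, $0<h\le1/2$ and $0\le t\le1$, the number $\rho$ is as in \eqref{eq:introB}, and
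\[
\ell=\sigma^{1/(4s)},\qquad \theta=\min\{2s,1-t\},\qquad t'=\min\{t,2-2s\}.
\]
The constants hidden in $\lesssim$, $\gtrsim$ and $\approx$ may depend on $\Omega$, $\calL$, $s$, the Sobolev indices involved, and the quasi--uniformity of the meshes. \emph{They never depend on $h$, $\sigma$, $\nu$, $\asf$, $\bsf$ or $\ud$.}

\subsection{Fractional powers of second order elliptic operators}
Let $(\lambda_k,\varphi_k)$ be the eigenpairs of $\calL$, with $0<\lambda_1\le\lambda_2\le\cdots$ and $\{\varphi_k\}$ orthonormal in $L^2(\Omega)$. Set $v_k=(v,\varphi_k)$. For $r\in\R$ we define $\calL^rv=\sum_k\lambda_k^rv_k\varphi_k$, and $\HH^r(\Omega)$ is the Hilbert space with norm $\|v\|_r=\|\calL^{r/2}v\|$. These spaces form an interpolation scale. With equivalent norms, $\HH^1(\Omega)=H_0^1(\Omega)$ and, by convexity, $\HH^2(\Omega)=H^2(\Omega)\cap H^1_0(\Omega)$ \cite[Theorem 3.2.1.2]{Gr}. The control to state map is $\bS=\calL^{-s}$.

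\subsection{The heat semigroup}
The operator $T_\tau=e^{-\tau\calL}$, $\tau>0$, has a bounded symmetric kernel $k_\tau\ge0$. The function $\kappa_\tau=1-T_\tau1$ satisfies
\begin{equation}\label{eq:kappa}
0\le\kappa_\tau\le1,\qquad \kappa_{2\tau}=\kappa_\tau+T_\tau\kappa_\tau .
\end{equation}
For $v,w\in L^2(\Omega)$ let $\D_\tau(v,w)=(v-T_\tau v,w)=\sum_k(1-e^{-\tau\lambda_k})v_kw_k$. By the symmetry of the kernel,
\begin{equation}\label{eq:form}
\D_\tau(v,w)=\frac12\iint k_\tau(x,x')\bigl(v(x)-v(x')\bigr)\bigl(w(x)-w(x')\bigr)\diff x\diff x'+\int_\Omega\kappa_\tau vw\diff x .
\end{equation}

\begin{lemma}[kernel estimates]\label{lem:kernel}
Let $R\ge1$, $\tau=h^2$ and $x,x',x''\in\Omega$ with $|x'-x''|\le Rh$. With constants that also depend on $R$:
\begin{enumerate}
\item[(i)] $\kappa_\tau(x')\gtrsim1$ if $d(x')\le2Rh$;
\item[(ii)] $k_\tau(x',x'')\gtrsim h^{-n}$ if $d(x')\ge2Rh$;
\item[(iii)] $k_\tau(x,x'')\lesssim k_{2\tau}(x,x')$ if $d(x')\ge h/R$.
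\end{enumerate}
\end{lemma}
\begin{proof}
If $k^0_\tau$ is the kernel for $c=0$, then $e^{-\tau\|c\|_{L^\infty}}k^0_\tau\le k_\tau\le k_\tau^0$. We may therefore assume that $c=0$.

Extend $A$ by the identity outside $\Omega$. The heat kernel on $\R^n$ has unit mass, dominates $k_\tau$, and is bounded below by $C^{-1}\tau^{-n/2}e^{-C|x-x'|^2/\tau}$ \cite{Ar}. Since $\R^n\setminus\Omega$ contains a half space at distance $d(x')$ from $x'$, we obtain (i).

In case (ii), $k_\tau$ dominates the Dirichlet heat kernel of the ball $B(x',2Rh)$. At time $h^2$ this kernel is $\gtrsim h^{-n}$ on the concentric ball of half the radius \cite{Ar,FS}.

For (iii), let $v(\cdot,\tau')=k_{\tau'}(x,\cdot)$. This is a nonnegative solution of the parabolic equation in $\Omega\times(0,\infty)$, and it vanishes continuously on the lateral boundary. We use the Carleson estimate in Lipschitz cylinders \cite{Sa,FGS}. It provides $r_0,C>0$, depending only on $\Omega$ and the ellipticity, with the following property. For $x_0\in\partial\Omega$ and $r\le\min\{r_0,\sqrt\tau/4\}$, there is $x_r\in\Omega$ with $|x_r-x_0|\le Cr$ and $d(x_r)\ge r/C$ such that
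\[
v(\cdot,\tau)\le Cv(x_r,\tau+2r^2)\quad\text{in }\Omega\cap B(x_0,r/C).
\]
Take $r=h\min\{r_0,1/4\}$, and apply this estimate if $d(x'')<r/C$. In either case $v(x'',\tau)\lesssim v(x^*,\tau^*)$ for a point with $d(x^*)\gtrsim h$ and $|x^*-x'|\lesssim h$, and a time $\tau^*\in[\tau,9\tau/8]$. The function $d$ is concave, so the segment from $x^*$ to $x'$ stays at distance $\gtrsim h$ from $\partial\Omega$. A bounded number of applications of Moser's interior Harnack inequality \cite{Mo} along this segment gives $v(x^*,\tau^*)\lesssim v(x',2\tau)$.
\end{proof}

\subsection{Convex functions and subdifferentials}
Let $g(\xi)=\frac\sigma2\xi^2+\nu|\xi|$ for $\xi\in[\asf,\bsf]$, and $g(\xi)=\infty$ otherwise. Its conjugate $g^*(\eta)=\sup_\xi(\xi\eta-g(\xi))$ is finite. The \emph{Fenchel--Young gap}
\[
F(\xi,\eta)=g(\xi)+g^*(\eta)-\xi\eta
\]
is nonnegative and convex in each variable separately. It vanishes if and only if $\eta\in\partial g(\xi)$; in particular $F(0,0)=0$. If $\eta\in\partial g(\xi)$ and $\eta'\in\partial g(\xi')$, then
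\begin{equation}\label{eq:mono}
F(\xi,\eta')+F(\xi',\eta)=(\xi-\xi')(\eta-\eta')\ge\sigma(\xi-\xi')^2 .
\end{equation}

\section{The fractional optimal control problem}\label{sec:ocp}
\subsection{First order optimality conditions}
The following result is standard; for $\sigma,\nu>0$ see \cite[Section 3]{OS}.

\begin{theorem}[existence and optimality conditions]\label{thm:opt}
Problem \eqref{eq:J}--\eqref{eq:state} has a unique solution. Given $\oz\in L^2(\Omega)$, set
\[
\ou=\bS\oz,\qquad\ow=\ud-\ou,\qquad\oq=\bS\ow .
\]
Then $(\ou,\oz)$ is optimal if and only if $\oq(x)\in\partial g(\oz(x))$ for a.e.\ $x\in\Omega$.
\end{theorem}
\begin{proof}
The functional $\frac12\|\bS\zsf-\ud\|^2+\int_\Omega g(\zsf)\diff x$ is weakly lower semicontinuous, and its domain is weakly compact in $L^2(\Omega)$. It is strictly convex because $\bS$ is injective. Its first term has gradient $-\oq$ at $\oz$, and the subdifferential of the second term is computed pointwise.
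\end{proof}

From now on $\ou,\oz,\ow,\oq$ refer to the optimal solution. The usual adjoint state is $-\oq$.

\subsection{Regularity estimates}
Testing a monotone inclusion with a Markov operator is a classical device that goes back to Brezis and Stampacchia \cite{BS}. We keep the nonnegative term that it produces.

\begin{lemma}[monotonicity identity]\label{lem:id}
For every $\tau>0$,
\begin{equation}\label{eq:id}
\begin{aligned}
\D_\tau(\ow,\ou)=\D_\tau(\oq,\oz)&=\iint k_\tau(x,x')F(\oz(x),\oq(x'))\diff x\diff x'
+\int_\Omega\kappa_\tau\bigl[F(\oz,0)+F(0,\oq)\bigr]\diff x\\
&\ge\sigma\D_\tau(\oz,\oz).
\end{aligned}
\end{equation}
\end{lemma}
\begin{proof}
The first equality holds because $\ow_k\ou_k=\oq_k\oz_k$. For the rest, insert \eqref{eq:mono} in \eqref{eq:form} and use the symmetry of $k_\tau$. In the double integral the two pairs are $(\oz(x),\oq(x))$ and $(\oz(x'),\oq(x'))$. In the single integral they are $(\oz(x),\oq(x))$ and $(0,0)$.
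\end{proof}

\begin{theorem}[uniform regularity]\label{thm:reg}
If $\ud\in\HH^t(\Omega)$ with $0\le t\le1$, then
\[
\|\ou\|_t^2+\|\ow\|_t^2+2\sigma\|\oz\|_t^2\le\|\ud\|_t^2 ,
\]
where the third term is absent if $\sigma=0$. In particular, $\|\oz\|_{t-2s}\le\|\ud\|_t$ and $\|\oq\|_{t+2s}\le\|\ud\|_t$.
\end{theorem}
\begin{proof}
Since $\ud=\ou+\ow$, Lemma~\ref{lem:id} gives
\[
\D_\tau(\ou,\ou)+\D_\tau(\ow,\ow)+2\sigma\D_\tau(\oz,\oz)\le\D_\tau(\ud,\ud).
\]
For $0<t<1$, integrate against $\tau^{-1-t}\diff\tau$ and use $\int_0^\infty(1-e^{-\tau\lambda})\tau^{-1-t}\diff\tau=C_t\lambda^t$. For $t=0$, let $\tau\to\infty$. For $t=1$, divide by $\tau$ and let $\tau\to0$. Both limits are monotone.
\end{proof}

\begin{remark}[bang--bang controls]
Let $s\le1/4$ and $\ud\in H_0^1(\Omega)$. Then $\oz\in\HH^{1/2}(\Omega)$, even if $\sigma=0$. A function in $H^{1/2}(\Omega)$ with finitely many values is constant \cite{Br}, and the only constant in $\HH^{1/2}(\Omega)$ is zero. Hence a nonzero optimal control cannot take only the values $\asf$, $0$ and $\bsf$. An analysis based on a bang--bang structure is therefore not available in this range.
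\end{remark}

The error analysis is governed by the number $\Theta\ge0$ defined by $\Theta^2=\D_{2h^2}(\ud,\ou)$. Set $\vartheta_k=1-e^{-2h^2\lambda_k}$. By Lemma~\ref{lem:id} we have $\Theta^2=\D_{2h^2}(\ou,\ou)+\D_{2h^2}(\oq,\oz)$, and therefore
\begin{equation}\label{eq:Theta}
\D_{2h^2}(\oq,\oz)\le\Theta^2,\qquad\sum_k\vartheta_k(1+\sigma\lambda_k^{2s})\ou_k^2\le\Theta^2 .
\end{equation}

\begin{lemma}[bounds for $\Theta$]\label{lem:Theta}
If $\ud\in\HH^t(\Omega)$ with $0\le t\le1$, then
\[
\Theta\lesssim h^{t+\theta}(h+\ell)^{-\theta}\|\ud\|_t,\qquad\Theta^2\lesssim h^{t'+2s}(\bsf-\asf)\|\ud\|_t .
\]
\end{lemma}
\begin{proof}
We have $\Theta^2=\sum_k\vartheta_k(\ud)_k\ou_k$. The Cauchy--Schwarz inequality and \eqref{eq:Theta} give
\[
\Theta^2\le\sum_k\frac{\vartheta_k(\ud)_k^2}{1+\sigma\lambda_k^{2s}} .
\]
Note that $\vartheta_k\le2(h^2\lambda_k)^r$ for all $r\in[0,1]$. The choice $r=t$ gives $\Theta\lesssim h^t\|\ud\|_t$. If $\sigma>0$, the choice $r=t+\theta$ and the inequality $1+\sigma\lambda_k^{2s}\ge(\ell^2\lambda_k)^\theta$ give $\Theta\lesssim h^{t+\theta}\ell^{-\theta}\|\ud\|_t$. Together these prove the first bound. For the second, take $r=s+t'/2$ and use $\ou_k=\lambda_k^{-s}\oz_k$ to get $\Theta^2\le2h^{t'+2s}\|\ud\|_{t'}\|\oz\|$.
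\end{proof}

\section{The extended state equation}\label{sec:ext}
Let $\alpha=1-2s$, $d_s=2^\alpha\Gamma(1-s)/\Gamma(s)$ and
\[
\mathfrak a(V,W)=\frac1{d_s}\int_0^\infty\!\!\int_\Omega y^\alpha\bigl(A\nabla_xV\cdot\nabla_xW+\partial_yV\partial_yW+cVW\bigr)\diff x\diff y .
\]
Consider functions of finite energy that vanish on $\partial\Omega\times(0,\infty)$, and let $\tr$ denote the trace at $y=0$. If $\mathfrak a(\mathscr U,W)=(f,\tr W)$ for all such $W$, then $\tr\mathscr U=\bS f$ \cite{CS,ST}. Separation of variables leads to the energies
\[
e_\lambda(v)=\frac1{d_s}\int_0^\infty y^\alpha(|v'|^2+\lambda v^2)\diff y .
\]
Under the condition $v(0)=1$, the minimum of $e_\lambda$ is $\lambda^s$. It is attained at $\psi(\sqrt\lambda\,y)$, where $\psi(\xi)=2^{1-s}\Gamma(s)^{-1}\xi^sK_s(\xi)$ and $K_s$ is the modified Bessel function \cite{NOS}.

We truncate at $\Y=4\lambda_1^{-1/2}|\log h|$. Let $\YY$ consist of the continuous piecewise polynomials of degree $p$ on a mesh $0=y_0<\dots<y_M=\Y$ that vanish for $y\ge\Y$. We allow two choices.
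\begin{itemize}
\item \emph{Graded mesh} \cite{NOS,OS}: $p=1$, $y_k=(k/M)^{3/(2s)}\Y$ and $M=\lceil h^{-1}\Y^{2s/3}\rceil$. This $M$ exceeds the one in \cite{OS} by a logarithmic factor.
\item \emph{Geometric mesh} \cite{BMN,MPSV}: $p=\lceil\log_2(1/h)\rceil$ and $y_k=2^{k-M}\Y$ for $k\ge1$, where $M$ is the least positive integer with $y_1\le h^{1/s}$. Then $\dim\YY\lesssim|\log h|^2$.
\end{itemize}
The discrete counterpart of $\lambda^s$ is $m(\lambda)=\min\{e_\lambda(v):v\in\YY,\ v(0)=1\}$. The next lemma restates the approximation theory of \cite{NOS,BMN,MPSV} in the form that we need.

\begin{lemma}[discrete symbol]\label{lem:symbol}
Let $C_1>0$. For both choices of $\YY$ there is $C_0$, independent of $h$, such that
\[
\lambda^s\le m(\lambda)\le\lambda^s(1+C_0h^2\lambda)\qquad\text{for }\lambda_1\le\lambda\le C_1h^{-2}.
\]
\end{lemma}
\begin{proof}
The lower bound is clear. Set $\xi=\sqrt\lambda\,y$, $\xi_k=\sqrt\lambda\,y_k$ and $X=\xi_M\ge4|\log h|$. By scaling and orthogonality, $\lambda^{-s}m(\lambda)-1$ is the minimum of $e_1(\psi-v)$ over all $v$ in the rescaled space with $v(0)=1$. We have $\psi'(\xi)=-2^{1-s}\Gamma(s)^{-1}\xi^sK_{1-s}(\xi)$, and $|K_r(\xi)|\le K_r(\operatorname{Re}\xi)\lesssim(\operatorname{Re}\xi)^{-r}e^{-\operatorname{Re}\xi/2}$ for $r>0$. Hence
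\[
|\psi'(\xi)|\lesssim|\xi|^{2s-1}e^{-\operatorname{Re}\xi/2}\qquad\text{for }0<|\xi|\le5\operatorname{Re}\xi .
\]
For real $\xi>0$ we also have $|\psi(\xi)|\lesssim e^{-\xi/2}$ and, by Cauchy's estimate, $|\psi''(\xi)|\lesssim\xi^{2s-2}e^{-\xi/4}$.

Let $v_0$ agree with $\psi$ at the points $\xi_k$ and be affine on $[0,\xi_1]$. On every other interval $I_k=[\xi_k,\xi_{k+1}]$, let $v_0'$ be the $L^2(I_k)$ projection of $\psi'$ onto the polynomials of degree $p-1$. We take $v=v_0-\psi(X)\xi/X$ on $[0,X]$ and $v=0$ beyond $X$. The affine correction and the tail of $\psi$ have energy $\lesssim e^{-X/2}\le h^2$. It remains to estimate $\psi-v_0$ on $[0,X]$.

For both meshes $y_1\le h^{1/s}$, so $\xi_1\lesssim1$. The first interval thus contributes $\lesssim\xi_1^{2s}\le h^2\lambda^s$. For $k\ge1$ we have $\xi_{k+1}\lesssim\xi_k$. By Poincar\'e's inequality, $I_k$ contributes
\[
\lesssim\xi_k^\alpha(1+\xi_k^2)\|(\psi-v_0)'\|_{L^2(I_k)}^2 .
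\]
On the graded mesh $|I_k|\lesssim h\lambda^{s/3}\xi_k^{1-2s/3}$. The bound for $\psi''$ then shows that these terms add up to
\[
\lesssim h^2\lambda^{2s/3}\int_0^\infty\xi^{2s/3-1}(1+\xi^2)e^{-\xi/2}\diff\xi\lesssim h^2\lambda^{2s/3}.
\]
On the geometric mesh, expand $\psi'$ in a Taylor series in the disk of center $3\xi_k/2$ and radius $\xi_k$. The polynomial of degree $p-1$ has error $\lesssim2^{-p}\xi_k^{2s-1}e^{-\xi_k/4}$ on $I_k$. The terms therefore add up to $\lesssim4^{-p}\sum_k\xi_k^{2s}(1+\xi_k^2)e^{-\xi_k/2}\lesssim h^2$. Since $\lambda\ge\lambda_1$, all contributions are $\lesssim h^2\lambda$.
\end{proof}

\section{Approximation of the fractional control problem}\label{sec:approx}
\subsection{A finite element method for the state equation}
Consider a conforming simplicial mesh of $\Omega$, with maximal diameter $h$, from a quasi--uniform family. Let $\U\subset H^1_0(\Omega)$ be the space of continuous piecewise affine functions. Its nodal basis $\{\phi_i\}$ is indexed by the interior vertices $x_i$. Let $\calL_h:\U\to\U$ be the Galerkin discretization of $\calL$; its spectrum lies in an interval $[\lambda_1,C_1h^{-2}]$. Set $\|V\|_{r,h}=\|\calL_h^{r/2}V\|$. Then
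\begin{equation}\label{eq:inv}
\|V\|_{r',h}\lesssim h^{r-r'}\|V\|_{r,h}\qquad\text{for }r\le r',\ V\in\U .
\end{equation}
Let $P_h$ and $R_h$ be the $L^2$ and Ritz projections onto $\U$. Standard estimates, the $H^1$ stability of $P_h$ and interpolation give, for $0\le r\le1$ and $r\le r'\le2$,
\begin{equation}\label{eq:std}
\begin{gathered}
\|V\|_r\le\|V\|_{r,h},\qquad\|P_hv\|_{r,h}\lesssim\|v\|_r,\\
\|v-P_hv\|_r\lesssim h^{r'-r}\|v\|_{r'},\qquad\|v-R_hv\|\lesssim h^2\|v\|_2 .
\end{gathered}
\end{equation}

Given $f\in L^2(\Omega)$, we define $\bS_hf=\tr V$, where
\[
V\in\U\otimes\YY:\qquad\mathfrak a(V,W)=(f,\tr W)\quad\forall W\in\U\otimes\YY .
\]
In an orthonormal eigenbasis of $\calL_h$ this problem decouples. The component $v\in\YY$ that belongs to the eigenvalue $\lambda$ and the coefficient $f_\lambda$ minimizes $\frac12e_\lambda(v)-f_\lambda v(0)$. Hence $v(0)=f_\lambda/m(\lambda)$, that is, $\bS_h=m(\calL_h)^{-1}P_h$. In particular $\bS_h$ is self--adjoint. By Lemma~\ref{lem:symbol},
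\begin{equation}\label{eq:Sh}
\|\bS_hf\|_{r,h}\approx\|P_hf\|_{r-2s,h},\qquad
\sigma^{1/4}\|\bS_hf\|_s\lesssim\|\bS_hf\|+\sigma^{1/2}\|f\| .
\end{equation}
The second estimate follows from $\|\bS_hf\|_s^2\le\|\bS_hf\|\,\|\bS_hf\|_{2s,h}$.

The next lemma is a variant of the estimates of Bonito and Pasciak \cite{BP}, and we follow their method.

\begin{lemma}[error estimate for the state equation]\label{lem:state}
Let $f\in\HH^t(\Omega)$ with $0\le t\le1$, and let $0\le\beta\le2s$. Then
\[
\|P_h\bS f-\bS_hf\|_{\beta,h}\lesssim h^{t'+2s-\beta}\|f\|_t,
\]
with an additional factor $|\log h|$ if $t=2-2s$ and $\beta=0$.
\end{lemma}
\begin{proof}
Lemma~\ref{lem:symbol} gives $0\le\lambda^{-s}-m(\lambda)^{-1}\le C_0h^2\lambda^{1-s}$ on the spectrum of $\calL_h$. By \eqref{eq:inv} and \eqref{eq:std},
\[
\|\calL_h^{-s}P_hf-\bS_hf\|_{\beta,h}\lesssim h^2\|P_hf\|_{2-2s+\beta,h}\lesssim h^{t'+2s-\beta}\|f\|_{t'} .
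\]
Next let $v_\mu=(\mu+\calL)^{-1}f$ and $c_s=\sin(\pi s)/\pi$. The identities $\lambda^{-s}=c_s\int_0^\infty\mu^{-s}(\mu+\lambda)^{-1}\diff\mu$ and $\calL_hR_h=P_h\calL$ yield
\begin{equation}\label{eq:bala}
P_h\bS f-\calL_h^{-s}P_hf=c_s\int_0^\infty\mu^{-s}\calL_h(\mu+\calL_h)^{-1}(P_h-R_h)v_\mu\diff\mu .
\end{equation}
Moreover,
\[
\|(P_h-R_h)v_\mu\|\lesssim h^2\min\{1,\mu^{-t/2}\}\|f\|_t,\qquad\|\calL_h(\mu+\calL_h)^{-1}\|\lesssim\min\{1,(h^2\mu)^{-1}\}.
\]
The integral over $\mu>h^{-2}$ thus has $L^2$ norm $\lesssim h^{t+2s}\|f\|_t$. The integral over $\mu<h^{-2}$ has $L^2$ norm $\lesssim h^{t'+2s}\|f\|_t$, times $|\log h|$ if $t=2-2s$. By \eqref{eq:inv}, it only remains to remove this logarithm when $t=2-2s$ and $\beta>0$.

For $\mu<h^{-2}$, write $\calL_h(\mu+\calL_h)^{-1}=I-\mu(\mu+\calL_h)^{-1}$ in \eqref{eq:bala}. The identity contributes $(P_h-R_h)v$, where $v=c_s\int_0^{h^{-2}}\mu^{-s}v_\mu\diff\mu$ satisfies $\|v\|_2\le\|\bS f\|_2=\|f\|_t$. Hence $\|(P_h-R_h)v\|_{\beta,h}\lesssim h^{2-\beta}\|f\|_t$. Since $\|\calL_h^{\beta/2}(\mu+\calL_h)^{-1}\|\le\mu^{\beta/2-1}$, the norm of the other contribution is
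\[
\lesssim h^2\|f\|_t\int_0^{h^{-2}}\mu^{\beta/2-1}\diff\mu\lesssim h^{2-\beta}\|f\|_t .\qedhere
\]
\end{proof}

We also use the positivity preserving interpolant of Chen and Nochetto \cite{CN}. Fix $R\ge2$, depending only on the mesh family, such that $B(x_i,2h/R)\subset\operatorname{supp}\phi_i$ for all $i$. With $B_i=B(x_i,h/R)$, set $I_hv=\sum_i\phi_i|B_i|^{-1}\int_{B_i}v\diff x$. Then
\begin{equation}\label{eq:CN}
\|v-I_hv\|\lesssim h^r\|v\|_r,\qquad0\le r\le2 .
\end{equation}
The case $r=0$ is immediate, and the case $r=2$ follows from the Bramble--Hilbert lemma. Indeed, the mean of an affine function over $B_i$ is its value at $x_i$. Its value at a boundary vertex is controlled by its norm on an adjacent boundary face, where $v$ vanishes. Interpolation gives the remaining values of $r$.

\subsection{Fully discrete schemes for the fractional optimal control problem}
Discrete controls have the form $Z=\sum_jZ_j\chi_j$, and each index $j$ carries a point $\hat x_j$. We treat two cases together.
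\begin{enumerate}
\item[(P0)] The index $j$ runs over the elements, $\chi_j$ is the characteristic function of the element, and $\hat x_j$ is its barycenter.
\item[(P1)] The index $j$ runs over the interior vertices, $\chi_j=\phi_j$, and $\hat x_j=x_j$.
\end{enumerate}
Let $\omega_j=\int_\Omega\chi_j\diff x$ and $|Z|_h^2=\sum_j\omega_jZ_j^2$. Define the load $\bB Z\in\U$ by
\[
(\bB Z,V)=\sum_j\omega_jZ_jV(\hat x_j)\qquad\forall V\in\U .
\]
Then $\|Z\|\le|Z|_h$ and $\|\bB Z\|\lesssim|Z|_h$. The \emph{fully discrete optimal control problem} is to minimize
\begin{equation}\label{eq:fh}
f_h(Z)=\frac12\|\bS_h\bB Z-\ud\|^2+\sum_j\omega_jg(Z_j).
\end{equation}
Let $\bar Z$ be any minimizer and set $\bar U=\bS_h\bB\bar Z$. The state $\bar U$ is unique, although $\bar Z$ need not be when $\sigma=0$.

In case (P0) we have $\bB=P_h$ and $f_h(Z)=J(\bS_hZ,Z)$ for admissible $Z$. With the graded mesh this is the scheme of \cite{OS}, up to the choice of $M$. Case (P1) is a mass lumped scheme in the spirit of \cite{CHW2,CCK}.

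Let $\Pi v=\sum_j\omega_j^{-1}(v,\chi_j)\chi_j$. This is the $L^2$ projection in case (P0) and the operator of Carstensen \cite{Ca} in case (P1). It is a contraction in $L^2(\Omega)$, and
\begin{equation}\label{eq:Pi}
\|v-\Pi v\|\lesssim h^r\|v\|_r,\qquad0\le r\le1 .
\end{equation}
In case (P1) we have $\bB\Pi=P_h$. We shall compare the discrete solution with
\[
\tilde Z=\Pi\zeta,\quad\text{where }\zeta=T_{h^2}\oz,\qquad\text{and}\qquad Q=I_h\oq .
\]
The central step is to show that this pair almost satisfies the pointwise optimality condition.

\begin{lemma}[discrete Fenchel--Young gap]\label{lem:gap}
We have $\asf\le\tilde Z_j\le\bsf$ for all $j$, and
\[
\sum_j\omega_jF(\tilde Z_j,Q(\hat x_j))\lesssim\Theta^2 .
\]
\end{lemma}
\begin{proof}
Let $\tau=h^2$. We proceed in three steps.

\step1 We have $\tilde Z_j=(\oz,\pi_j)$ and $Q(\hat x_j)=(\oq,\pi_j')$, with the nonnegative densities
\[
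\pi_j=\omega_j^{-1}T_\tau\chi_j,\qquad\pi_j'=\sum_i\phi_i(\hat x_j)|B_i|^{-1}1_{B_i}.
\]
Their masses are $1-\epsilon_j$ and $1-\epsilon_j'$, where
\[
\epsilon_j=\omega_j^{-1}(\kappa_\tau,\chi_j)\in[0,1],\qquad\epsilon'_j=1-\sum_i\phi_i(\hat x_j)\in[0,1].
\]
We place the missing masses at the value $0$. Then $\tilde Z_j$ is an average of numbers in $[\asf,\bsf]$. Jensen's inequality in each variable, together with $F(0,0)=0$, gives
\begin{equation}\label{eq:jensen}
\begin{aligned}
F(\tilde Z_j,Q(\hat x_j))&\le\iint\pi_j(x)\pi_j'(x')F(\oz(x),\oq(x'))\diff x\diff x'\\
&\quad+\epsilon_j\int_\Omega\pi'_jF(0,\oq)\diff x+\epsilon_j'\int_\Omega\pi_jF(\oz,0)\diff x .
\end{aligned}
\end{equation}

\step2 We claim that
\begin{equation}\label{eq:dom}
\sum_j\omega_j\pi_j(x)\pi'_j(x')\lesssim k_{2\tau}(x,x'),\qquad
\sum_j\omega_j\epsilon_j\pi_j'\lesssim\kappa_{2\tau},\qquad
\sum_j\omega_j\epsilon_j'\pi_j\lesssim\kappa_{2\tau}.
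\end{equation}
If $\pi'_j(x')\ne0$, then $d(x')\ge h/R$ and $\operatorname{supp}\chi_j\subset B(x',Rh)$. Also $\pi_j'\lesssim h^{-n}$ and $\sum_j\chi_j\le1$. Hence, for every $v\ge0$,
\begin{equation}\label{eq:local}
\sum_j\pi_j'(x')(v,\chi_j)\lesssim1_{\{d\ge h/R\}}(x')\,h^{-n}\int_{\Omega\cap B(x',Rh)}v(x'')\diff x'' .
\end{equation}
The first bound in \eqref{eq:dom} follows from \eqref{eq:local} with $v=k_\tau(x,\cdot)$ and Lemma~\ref{lem:kernel}(iii).

For the second, take $v=\kappa_\tau$. If $d(x')\le2Rh$, the right hand side of \eqref{eq:local} is $\lesssim1\lesssim\kappa_\tau(x')$ by Lemma~\ref{lem:kernel}(i). Otherwise it is $\lesssim T_\tau\kappa_\tau(x')$ by Lemma~\ref{lem:kernel}(ii). By \eqref{eq:kappa}, both quantities are at most $\kappa_{2\tau}(x')$.

Finally, $\epsilon_j'=0$ unless we are in case (P0) and the element $j$ has a vertex on $\partial\Omega$. Therefore Lemma~\ref{lem:kernel}(i) and \eqref{eq:kappa} give
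\[
\sum_j\omega_j\epsilon'_j\pi_j\le T_\tau1_{\{d\le h\}}\lesssim T_\tau\kappa_\tau\le\kappa_{2\tau}.
\]

\step3 Multiply \eqref{eq:jensen} by $\omega_j$ and sum over $j$. Since $F\ge0$, the bounds \eqref{eq:dom} and the identity \eqref{eq:id} show that the sum is $\lesssim\D_{2\tau}(\oq,\oz)$. We conclude with \eqref{eq:Theta}.
\end{proof}

Let $\tn{(v,w)}=\|v\|+\sigma^{1/4}\|v\|_s+\sigma^{1/2}\|w\|$, so that $\E=\tn{(\ou-\bar U,\oz-\bar Z)}$. The estimates that are independent of the control bounds use the following condition:
\begin{equation}\label{eq:cond}
\text{the scheme is (P1),}\quad\text{or}\quad s\le1/2,\quad\text{or}\quad\sigma\ge h^2 .
\end{equation}

\begin{lemma}[comparison control]\label{lem:comp}
We have $\tn{(\ou-\bS_h\bB\tilde Z,\oz-\tilde Z)}\lesssim\Theta+h(\bsf-\asf)$. If \eqref{eq:cond} holds, the term $h(\bsf-\asf)$ can be omitted.
\end{lemma}
\begin{proof}
Recall that $\zeta_k=e^{-h^2\lambda_k}\lambda_k^s\ou_k$. We have $(1-e^{-h^2\lambda_k})^2\le\vartheta_k$, $\sigma^{1/2}\lambda_k^s\le1+\sigma\lambda_k^{2s}$, and $(h^2\lambda_k)^re^{-2h^2\lambda_k}\lesssim\vartheta_k$ for $1\le r\le3$. Hence \eqref{eq:Theta} implies
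\begin{equation}\label{eq:zeta}
\tn{(\ou-\bS\zeta,\oz-\zeta)}+h(h^s+\sigma^{1/4})\|\zeta\|_{1-s}+h(h^{2s}+\sigma^{1/2})\|\zeta\|_1\lesssim\Theta .
\end{equation}
We apply Lemma~\ref{lem:state} with regularity index $1-s$ and $\beta\in\{0,s\}$. Together with \eqref{eq:std} and \eqref{eq:Pi}, it gives
\[
\tn{(\bS\zeta-\bS_h\zeta,\zeta-\tilde Z)}\lesssim h(h^s+\sigma^{1/4})\|\zeta\|_{1-s}+\sigma^{1/2}h\|\zeta\|_1\lesssim\Theta .
\]
It remains to estimate $\bS_h\zeta-\bS_h\bB\tilde Z$. In case (P1) it vanishes, because $\bB\Pi=P_h$. In case (P0) it equals $\bS_h(\zeta-\Pi\zeta)$. Let $r=\min\{2s,1\}$. For $V\in\U$,
\[
(\zeta-\Pi\zeta,V)=(\zeta-\Pi\zeta,V-\Pi V)\lesssim h^{1+r}\|\zeta\|_1\|V\|_{r}\lesssim h^{1+r}\|\zeta\|_1\|V\|_{2s,h}.
\]
By duality and \eqref{eq:Sh} we obtain $\tn{(\bS_h(\zeta-\Pi\zeta),0)}\lesssim h(h^r+\sigma^{1/2})\|\zeta\|_1$. If $s\le1/2$ or $\sigma\ge h^2$, this is $\lesssim\Theta$ by \eqref{eq:zeta}. Otherwise the only new term is $h^2\|\zeta\|_1\lesssim h\|\oz\|\lesssim h(\bsf-\asf)$.
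\end{proof}

We can now prove the main result. Using a discrete duality gap to obtain a priori bounds is a known technique in convex minimization; see, for instance, \cite{Ba}.

\begin{theorem}[fractional control problem: uniform error estimates]\label{thm:main}
Let $s\in(0,1)$, $\sigma,\nu\ge0$, $\asf<0<\bsf$, and $\ud\in\HH^t(\Omega)$ with $0\le t\le1$. Let $(\bar U,\bar Z)$ be a solution of scheme (P0) or (P1), with either choice of $\YY$, and let $\E$ be the error \eqref{eq:E}.
\begin{enumerate}
\item[(a)] If $t\le2-2s$ and \eqref{eq:cond} holds, then
\[
\E\lesssim h^t\Bigl(\frac h{h+\sigma^{1/(4s)}}\Bigr)^{\min\{2s,1-t\}}\|\ud\|_t .
\]
\item[(b)] With $\rho=\min\{1,\max\{t,s+t/2\}\}$,
\[
\E\lesssim h^\rho\bigl(\bsf-\asf+\|\ud\|_t\bigr),
\]
with an additional factor $|\log h|^{1/2}$ if $t=2-2s<1$.
\item[(c)] If $t>2s$ and the scheme is (P1), then $\|\oz-\bar Z\|\lesssim h^{t-2s}\|\ud\|_t$.
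\end{enumerate}
The hidden constants are independent of $h$, $\sigma$, $\nu$, $\asf$, $\bsf$ and $\ud$.
\end{theorem}
\begin{proof}
Let $\delta=\tilde Z-\bar Z$ and $D^2=\|\bS_h\bB\delta\|^2+\sigma|\delta|_h^2$. We proceed in five steps.

\step1 The function $f_h(Z)-\frac12\|\bS_h\bB Z\|^2-\frac\sigma2|Z|_h^2$ is convex, and $\bar Z$ minimizes $f_h$. Hence $\frac12D^2\le f_h(\tilde Z)-f_h(\bar Z)$. Insert $\ud=\ou+\ow$ and the definition of $F$ in \eqref{eq:fh}. This gives
\[
f_h(Z)=\frac12\|\bS_h\bB Z-\ou\|^2+\sum_j\omega_jF(Z_j,Q(\hat x_j))+(Q-\bS_h\ow,\bB Z)+C,
\]
where $C$ does not depend on $Z$. The first two terms are nonnegative at $Z=\bar Z$. Lemma~\ref{lem:gap} therefore yields
\begin{equation}\label{eq:D}
D^2\lesssim\|\bS_h\bB\tilde Z-\ou\|^2+\Theta^2+|\mathrm I|,\qquad\mathrm I=(Q-\bS_h\ow,\bB\delta).
\end{equation}
By \eqref{eq:Sh} and the triangle inequality,
\begin{equation}\label{eq:ED}
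\E\lesssim\tn{(\ou-\bS_h\bB\tilde Z,\oz-\tilde Z)}+D .
\end{equation}

\step2 Write $Q-\bS_h\ow=P_h(I_h\oq-\oq)+(P_h\bS\ow-\bS_h\ow)$. We bound the first term by \eqref{eq:inv} and \eqref{eq:CN}, and the second by Lemma~\ref{lem:state}. With Theorem~\ref{thm:reg} we obtain
\begin{equation}\label{eq:Q}
\|Q-\bS_h\ow\|_{\beta,h}\lesssim h^{t'+2s-\beta}\|\ud\|_t,\qquad0\le\beta\le2s,
\end{equation}
with an additional factor $|\log h|$ if $t=2-2s$ and $\beta=0$.

\step3 We prove (a), so that $t'=t$. By \eqref{eq:Sh} we have $\|\bB\delta\|_{-2s,h}\lesssim D$, and hence $h^{2s}\|\bB\delta\|\lesssim D$ by \eqref{eq:inv}. Also $\ell^{2s}\|\bB\delta\|\lesssim\sigma^{1/2}|\delta|_h\le D$. Let $\beta=2s-\theta$. H\"older's inequality in the eigenbasis of $\calL_h$ gives
\[
\|\bB\delta\|_{-\beta,h}\le\|\bB\delta\|_{-2s,h}^{1-\theta/(2s)}\|\bB\delta\|^{\theta/(2s)}\lesssim(h+\ell)^{-\theta}D .
\]
If $\beta=0$, then $t\le1-2s$, so no logarithm occurs in \eqref{eq:Q}. Therefore
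\[
|\mathrm I|\lesssim h^{t+\theta}(h+\ell)^{-\theta}\|\ud\|_t\,D .
\]
We insert this in \eqref{eq:D} and use Young's inequality and Lemmas~\ref{lem:comp} and~\ref{lem:Theta}. The result is
\begin{equation}\label{eq:Dfinal}
D+\tn{(\ou-\bS_h\bB\tilde Z,\oz-\tilde Z)}\lesssim h^{t+\theta}(h+\ell)^{-\theta}\|\ud\|_t .
\end{equation}
Now (a) follows from \eqref{eq:ED}.

\step4 We prove (b). If $t\ge2s$, then $s\le1/2$, $t\le2-2s$ and $\rho=t$, so (b) follows from (a). If $t<2s$, then $2\rho=t'+2s$. Since $\|\bB\delta\|\lesssim|\delta|_h\lesssim\bsf-\asf$, estimate \eqref{eq:Q} with $\beta=0$ and Lemma~\ref{lem:Theta} give
\[
|\mathrm I|+\Theta^2\lesssim h^{2\rho}(\bsf-\asf)\|\ud\|_t .
\]
An additional factor $|\log h|$ appears only if $t=2-2s<2s$, that is, if $t=2-2s<1$. Since $h\le h^\rho$, we conclude with \eqref{eq:D}, \eqref{eq:ED} and Lemma~\ref{lem:comp}.

\step5 We prove (c). Here $s<1/2$, so \eqref{eq:Dfinal} is available. In case (P1) we have $|\delta|_h^2=(\bB\delta,\delta)\le\|\bB\delta\|\,|\delta|_h$. Hence
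\[
\|\delta\|\le|\delta|_h\le\|\bB\delta\|\lesssim h^{-2s}D\lesssim h^{t-2s}\|\ud\|_t .
\]
By \eqref{eq:Pi} and Theorem~\ref{thm:reg},
\[
\|\oz-\tilde Z\|\le\|\oz-\Pi\oz\|+\|\oz-\zeta\|\lesssim h^{t-2s}\|\oz\|_{t-2s}\le h^{t-2s}\|\ud\|_t .
\]
The triangle inequality completes the proof.
\end{proof}

If $t\ge1-2s$, then $\theta=1-t$, and part (a) gives the following statement.

\begin{corollary}[positive Tikhonov parameter]
Let $\sigma\ge h^2$ and $\ud\in\HH^t(\Omega)$ with $\max\{0,1-2s\}\le t\le\min\{1,2-2s\}$. For both schemes,
\[
\|\oz-\bar Z\|\lesssim\sigma^{-\frac12-\frac{1-t}{4s}}\,h\,\|\ud\|_t,\qquad
\|\ou-\bar U\|_s\lesssim\sigma^{-\frac14-\frac{1-t}{4s}}\,h\,\|\ud\|_t .
\]
\end{corollary}

\begin{remark}[degrees of freedom]
The hypothesis of \cite{OS} corresponds to $t=1-s$, for which the two factors are $\sigma^{-3/4}$ and $\sigma^{-1/2}$. Let $N=\dim(\U\otimes\YY)$. On the graded mesh, $h\lesssim N^{-1/(n+1)}(\log N)^{2s/(3n+3)}$ for small $h$, which gives the rate \eqref{eq:OS}. On the geometric mesh, $h\lesssim N^{-1/n}(\log N)^{2/n}$.
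\end{remark}

We finally remove the bounds. Let $\mathcal M(\Omega)$ be the dual of $C_0(\Omega)$, the continuous functions on $\bar\Omega$ that vanish on $\partial\Omega$. Since $\varphi_k\in C_0(\Omega)$, the series $\bS\zsf=\sum_k\lambda_k^{-s}\langle\zsf,\varphi_k\rangle\varphi_k$ has well defined coefficients for $\zsf\in\mathcal M(\Omega)$. For $\nu>0$ consider
\begin{equation}\label{eq:meas}
\min\Bigl\{\frac12\|\bS\zsf-\ud\|^2+\nu\|\zsf\|_{\mathcal M(\Omega)}:\ \zsf\in\mathcal M(\Omega),\ \bS\zsf\in L^2(\Omega)\Bigr\}.
\end{equation}
A solution exists by weak$^*$ compactness, and its state $\ou$ is unique.

\begin{corollary}[measure valued controls]
Let $\ud\in\HH^t(\Omega)$ with $0\le t\le\min\{1,2-2s\}$. Let $\ou$ be the optimal state of \eqref{eq:meas}, and let $\bar U$ be that of \eqref{eq:fh} with $g(\xi)=\nu|\xi|$ on $\R$. If the scheme is (P1) or $s\le1/2$, then
\[
\|\ou-\bar U\|\lesssim h^t\|\ud\|_t\qquad\text{uniformly in }\nu>0 .
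\]
\end{corollary}
\begin{proof}
Let $\oz$ solve \eqref{eq:meas}. The function $T_\tau\oz$ is bounded and satisfies $\|T_\tau\oz\|_{L^1(\Omega)}\le\|\oz\|_{\mathcal M(\Omega)}$. Moreover $\bS T_\tau\oz=T_\tau\ou\to\ou$ as $\tau\to0$. Hence, as $\bsf\to\infty$, the optimal value of \eqref{eq:J}--\eqref{eq:state} with $\sigma=0$ and $\asf=-\bsf$ tends to that of \eqref{eq:meas}. Let $\ou_\bsf$ be the optimal state for these bounds. By convexity, $\frac12\|\ou_\bsf-\ou\|^2$ is at most the difference of the two values, so $\ou_\bsf\to\ou$. For fixed $h$, a discrete minimizer without bounds exists, and it is also a minimizer for all large $\bsf$. We apply Theorem~\ref{thm:main}(a) and let $\bsf\to\infty$.
\end{proof}

\section{Optimality of the error estimates}\label{sec:lower}
We now show that, for $t\le\min\{1,2-2s\}$, the orders in Theorem~\ref{thm:main}(b) and (c) cannot be improved by any choice of linear approximation spaces. We also show that the dependence on $\sigma$ in part (a) is the correct one for piecewise constant controls.

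\begin{theorem}[lower bounds]\label{thm:lower}
Let $0\le t\le\min\{1,2-2s\}$ and $\asf<0<\bsf$.
\begin{enumerate}
\item[(a)] Let $\nu\ge0$ and $N\ge1$. There is $\sigma\in(0,1]$ with the following property. For every subspace $\XX\subset L^2(\Omega)$ with $\dim\XX\le N$, there is $\ud$ with $\|\ud\|_t\lesssim\bsf+\nu$ such that
\[
\sigma^{1/2}\dist(\oz,\XX)\gtrsim\bsf N^{-\rho/n}.
\]
If $t\ge2s$ and $\sigma=0$, there is such a $\ud$ with $\dist(\ou,\XX)\gtrsim\bsf N^{-t/n}$, and one with $\dist(\oz,\XX)\gtrsim\bsf N^{-(t-2s)/n}$. All distances are taken in $L^2(\Omega)$.
\item[(b)] Let $\nu=0$ and consider scheme (P0). For every mesh and every $\sigma\in[0,1]$ there is $\ud\ne0$ such that $\E\gtrsim h^{t+\theta}(h+\ell)^{-\theta}\|\ud\|_t$.
\end{enumerate}
\end{theorem}
\begin{proof}
We proceed in three steps.

\step1 Fix a closed cube in $\Omega$ of side at most one, and divide it into $K$ congruent cubes of side $r\approx K^{-1/n}$. Fix a nonzero $\Phi\in C_0^\infty((0,1)^n)$ with $|\Phi|\le1$ that is orthogonal to the affine functions. Let $\Phi_1,\dots,\Phi_K$ be its translated and dilated copies on the small cubes, and let $\mathbb W$ be their span.

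For $w\in\mathbb W$, scaling gives $\|w\|_2\lesssim r^{-2}\|w\|$. The vanishing moments and the embedding $\HH^2(\Omega)\subset H^2(\Omega)$ give $\|w\|_{-2}\lesssim r^2\|w\|$. By interpolation and the inequality $\|w\|^2\le\|w\|_\gamma\|w\|_{-\gamma}$,
\begin{equation}\label{eq:bumps}
\|w\|_\gamma\approx r^{-\gamma}\|w\|\qquad\text{for }|\gamma|\le2,\ w\in\mathbb W .
\end{equation}
For $\epsilon\in\{-1,1\}^K$ set $w_\epsilon=\sum_j\epsilon_j\Phi_j$. Then $|w_\epsilon|\le1$ and $\|w_\epsilon\|\approx1$.

Let $\dim\XX\le K/2$, and let $P$ be the orthogonal projection onto $\XX$. Let $\mathbf T:\mathbb W\to L^2(\Omega)$ be linear with $\|\mathbf Tw\|\ge\gamma_0\|w\|$. The kernel of $P\mathbf T$ has dimension at least $K/2$. Hence the squared Hilbert--Schmidt norm of $(I-P)\mathbf T$ is at least $\gamma_0^2K/2$. For any $v\in L^2(\Omega)$, averaging over the signs gives
\[
2^{-K}\sum_\epsilon\dist(v+\mathbf Tw_\epsilon,\XX)^2\ge\sum_j\|(I-P)\mathbf T\Phi_j\|^2\ge\frac K2\gamma_0^2\|\Phi_1\|^2\gtrsim\gamma_0^2 .
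\]
We take $\mathbf T=I$ and $\mathbf T=\bS$ and use \eqref{eq:bumps} to obtain
\begin{equation}\label{eq:width}
\max_\epsilon\dist(v+w_\epsilon,\XX)\gtrsim1,\qquad\max_\epsilon\dist(v+\bS w_\epsilon,\XX)\gtrsim r^{2s}.
\end{equation}

\step2 We prove (a). Choose $K\approx N$ with $K\ge2N$. Fix $\eta_0,\eta_1\in C_0^\infty(\Omega)$ with values in $[0,1]$, such that $\eta_0=1$ on the large cube and $\eta_1=1$ on $\operatorname{supp}\eta_0$. Let $\varrho=\min\{1,r^{t-2s}\}$ and $\sigma_r=r^{t+2s}/\varrho\le1$. For $0\le\sigma\le\sigma_r$ define
\[
\oz=\frac{\bsf\varrho}2(\eta_0+w_\epsilon),\qquad\oq=\nu\eta_1+\sigma\oz,\qquad\ud=\bS\oz+\calL^s\oq .
\]
Then $0\le\oz\le\bsf$. Where $\oz>0$ we have $\oq=\nu+\sigma\oz$, and where $\oz=0$ we have $|\oq|\le\nu$. Thus $\oq\in\partial g(\oz)$, and $\oz$ is optimal by Theorem~\ref{thm:opt}. Since $t+2s\le2$, \eqref{eq:bumps} gives
\[
\|\ud\|_t\le\|\oz\|_{t-2s}+\|\oq\|_{t+2s}\lesssim\bsf\varrho(1+r^{2s-t})+\nu+\sigma\bsf\varrho r^{-t-2s}\lesssim\bsf+\nu .
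\]
By \eqref{eq:width}, one choice of signs gives $\dist(\oz,\XX)\gtrsim\bsf\varrho$, and one gives $\dist(\ou,\XX)\gtrsim\bsf\varrho r^{2s}$. Since $\sigma_r^{1/2}\varrho=\min\{r^{s+t/2},r^t\}=r^\rho$, the choice $\sigma=\sigma_r$ proves the first claim. If $t\ge2s$, then $\varrho=r^{t-2s}$, and the choice $\sigma=0$ proves the other two.

\step3 We prove (b). Let $\varrho=\min\{-\asf,\bsf\}$, $\oz=\varrho w_\epsilon$ and $\ud=\bS\oz+\sigma\calL^s\oz$. Then $\oq=\sigma\oz\in\partial g(\oz)$, so $\oz$ is optimal. Moreover $0<\|\ud\|_t\lesssim\varrho r^{-t-2s}(r^{4s}+\sigma)$.

First let $\XX$ be the sum of $\U$ and the piecewise constants, and choose $r\approx h$ with $K\ge2\dim\XX$. By \eqref{eq:width}, suitable signs give $\E\gtrsim\varrho(h^{2s}+\sigma^{1/2})$. Hence $\E\gtrsim h^{t+2s}(h+\ell)^{-2s}\|\ud\|_t$. This proves (b) if $\theta=2s$, or if $\ell\le C_2h$ for a fixed constant $C_2$.

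Now let $\theta=1-t$ and $\ell>C_2h$, and choose $r\approx\ell$. A scaled interpolation inequality on each element gives
\[
h\|\nabla\oz\|\lesssim\|\oz-\Pi\oz\|+h^2\|\nabla^2\oz\| .
\]
If $C_2$ is large enough, this and \eqref{eq:bumps} imply $\|\oz-\bar Z\|\ge\|\oz-\Pi\oz\|\gtrsim\varrho h/\ell$. Thus $\E\gtrsim\varrho h\ell^{2s-1}$, while $\|\ud\|_t\lesssim\varrho\ell^{2s-t}$. We conclude that $\E\gtrsim h\ell^{t-1}\|\ud\|_t$, which is the claim.
\end{proof}

\begin{remark}[limitations]
For $t<2s$, Theorem~\ref{thm:lower}(a) concerns the supremum of $\E$ over $\sigma$. It does not determine the order of the state error at $\sigma=0$. For $s>1/2$ and $2-2s<t\le1$ we obtain order $h$ uniformly in $\sigma$ and $\nu$, but with a constant that grows with $\bsf-\asf$. We have not determined the best order that is also uniform in the bounds in this range.
\end{remark}

\end{document}
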